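# The least variable first-return time of a fluid queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how close to deterministic the first-return time of a Markov-modulated fluid queue with $d$ phases can be. For phase-type distributions of order $d$, the squared coefficient of variation (SCV) is at least $1/d$ [Aldous, Shepp 1987]. We show that this bound fails for fluid queues and determine what replaces it. Among first-return times with finite second moment, the infimum of the SCV is $\sqrt{\log d}/d^{3/2}$, up to absolute constant factors.

The upper bound comes from an explicit queue with rates $\pm1$, whose level counts the laps of a cycle of phases. The lower bound holds for every generator and all fluid rates. Its proof represents the path by a Poisson process and compares the effects of adding and deleting points.

## 1 Introduction

The level of a fluid queue, and its first-return time, are
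$$
\ell(t)=\int_0^t r_{\varphi(s)}\,ds,\qquad \tau=\inf\{t>0:\ell(t)\le 0\}. \tag{1}
$$
Here the *phase* $\varphi(t)$ is a continuous-time Markov chain (CTMC) on $\{1,\dots,d\}$, the *rates* $r_1,\dots,r_d$ are real, and the initial phase has a positive rate. We refer to [11] for a survey of these models. We ask how small
$$
\mathrm{SCV}(\tau)=\operatorname{Var}(\tau)/\mathbb E[\tau]^2
$$
can be for a given $d$.

The question joins two objects that are treated separately by Deniskin and Poloni [5] in their analysis of Abate–Whitt methods. They use the SCV to measure the concentration of a Dirac approximant [5, Section 4]. Later, they obtain error bounds for the density of $\tau$ by writing it as a limit of scaled phase-type densities [5, Section 5.2]. The orders of those densities are unbounded, so one may wonder how many phases a fluid queue is really worth.

The least SCV has been studied for two other classes.

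- **Phase-type distributions.** Aldous and Shepp [1] proved that the minimum at order $d$ is $1/d$, attained by the Erlang distribution. O'Cinneide [13] strengthened this to a majorization result.
- **Matrix-exponential distributions.** Much smaller values were found numerically in [8]. Battagliola and Peralta gave an explicit family with SCV of order $(\log d)^3/d^2$ [2], and proved that the minimum with real poles is asymptotic to $\pi^2/d^2$ [3].

These results do not cover $\tau$, whose Laplace transform is in general not rational. There are also lower bounds on the SCV of first-passage times in terms of the mean number of jumps [6, 7], but that number is not bounded in terms of $d$. We have not found the question for fluid queues in the literature.

We prove that, over all fluid queues with $d\ge2$ phases and $\mathbb E[\tau^2]<\infty$,
$$
\inf \mathrm{SCV}(\tau)\asymp \frac{\sqrt{\log d}}{d^{3/2}} .
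$$
We state the result in Section 2, where we also show that the Erlang bound survives if only one rate is negative. In Section 3 we construct a queue that attains the order above. Its level is first raised to an almost deterministic height, and is then lowered by one step at each lap of a cycle. The number of laps is an integer, so small errors in the level are rounded away and the same phases can be used about $\sqrt{d/\log d}$ times.

Most of the work goes into showing that no other mechanism does better. In Section 4 we use loop erasure to write the time and the level as a sum of Poisson points, a known representation (see, e.g., [12]). We then describe two perturbations of this sum. In Section 5 we apply them at two time resolutions to obtain the lower bound. The martingale that we use is that of Aldous and Shepp, and the idea of bounding a variance through a finite change of measure is the one behind the Chapman–Robbins inequality [4].

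### 1.1 Notation

The letters $c,C$ denote positive absolute constants, which may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $y^\pm=\max(\pm y,0)$. A vector $V=(V_t,V_y)$ has a time component and a level component. Finally, we set
$$
\sigma_d=d^{-3/4}(\log d)^{1/4}.
$$

## 2 Fluid queues and the Aldous–Shepp argument

**Definition 2.1.** For $d\ge2$, let $v_d$ be the infimum of $\mathrm{SCV}(\tau)$ over all $d\times d$ generator matrices, all rates, and all initial distributions supported on the phases with positive rate, subject to $\mathbb E[\tau^2]<\infty$.

We do not assume irreducibility, and we allow zero rates. Since unused phases can be added, $v_d$ is non-increasing in $d$.

**Theorem 2.2.** *There are absolute constants $c,C>0$ such that, for all $d\ge2$,*
$$
c\,\frac{\sqrt{\log d}}{d^{3/2}}\le v_d\le C\,\frac{\sqrt{\log d}}{d^{3/2}} .
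$$

By monotonicity it is enough to prove both bounds for large $d$. This is done in Theorems 3.1 and 5.4.

For $x\in\mathbb R$, define the mean remaining time
$$
h(x,k)=\mathbb E\big[\inf\{t>0:x+\ell(t)\le0\}\mid\varphi(0)=k\big]\in[0,\infty].
$$
It is non-decreasing in $x$. When $\tau$ is concentrated, the next lemma confines the pair (time, level) in each phase to a neighbourhood of a non-increasing curve.

**Lemma 2.3.** *Suppose that $\mathbb E[\tau]=1$ and $\operatorname{Var}(\tau)=\sigma^2$. Let $D(t)$ be the right-continuous martingale $\mathbb E[\tau\mid\varphi(s),\,s\le t]$, and let $D^*=\sup_t|D(t)-1|$. Then $\|D^*\|_2\le2\sigma$. If $S$ is a stopping time, or a random time independent of $\varphi$, then*
$$
\ell(S)\ge0\quad\text{and}\quad |S+h(\ell(S),\varphi(S))-1|\le D^* \tag{2}
$$
*almost surely on $\{S\le3/4,\ D^*<1/4\}$.*

*Proof.* The first claim is Doob's inequality. Since $|\tau-1|\le D^*$, we have $S<\tau$ on the given event. There, the strong Markov property gives $D(S)=S+h(\ell(S),\varphi(S))$. ∎

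We start with the case in which the argument of [1] applies directly.

**Proposition 2.4.** *If exactly one rate is negative and $\mathbb E[\tau^2]<\infty$, then $\mathrm{SCV}(\tau)\ge1/(d-1)$. This bound is attained.*

*Proof.* Let $j$ be the phase with negative rate. Every downward crossing happens in phase $j$. Hence, by the strong Markov property, $h(x,k)=g(k)+\kappa x$ for $x>0$, with $g(j)=0$. It follows that
$$
D(t)=t+g(\varphi(t))+\kappa\,\ell(t),\qquad 0\le t<\tau,
$$
so the jumps of $D$ on this interval are those of $g(\varphi)$.

The transitions made before $\tau$ contain a path from $\varphi(0)$ to $j$ with at most $d-1$ edges. By the Cauchy–Schwarz inequality, the squared jumps of $D$ add up to at least $g(\varphi(0))^2/(d-1)=D(0)^2/(d-1)$. The mean of this sum is at most $\operatorname{Var}(\tau)$, and $\mathbb E[D(0)^2]\ge\mathbb E[\tau]^2$.

For equality, take $d-1$ identical phases with positive rate in series, followed by an absorbing phase $j$. Then $\tau$ has an Erlang distribution. ∎

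With several negative rates, the jumps $h(x,k')-h(x,k)$ depend on $x$, and they need not cancel around a cycle of phases. We now exploit this.

## 3 A concentrated fluid queue

Let $n$ be large, and set
$$
L=\Big\lfloor \tfrac1{16}\sqrt{n/\log n}\Big\rfloor,\qquad \Delta=n/\sqrt L .
$$
We use $4n$ phases. The chain starts in phase $1$ and moves from each phase to the next, except that from phase $4n$ it moves to phase $n+1$.

| Part | Phases | Rate | Mean holding time |
|---|---|---|---|
| rise | $1,\dots,n$ | $+1$ | $(L-\frac12)/\sqrt L$ |
| delay | $n+1,\dots,3n$ | $+1,-1,\dots,+1,-1$ | $1$ |
| descent | $3n+1,\dots,4n$ | $-1$ | $1/\sqrt L$ |

A *lap* is a delay followed by a descent. On average, the rise brings the level to $(L-\frac12)\Delta$, and each lap lowers it by $\Delta$.

**Theorem 3.1.** *For this queue, $\mathrm{SCV}(\tau)\le(2+o(1))/(nL)$ as $n\to\infty$. Consequently, $v_d\le C\sigma_d^2$.*

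*Proof.* Let $S_i$ be the level at the $i$th jump. It is a sum of independent exponential variables with deterministic signs. A standard exponential variable $E$ satisfies $\log\mathbb E[e^{x(E-1)}]\le x^2$ for $|x|\le1/2$.

Fix $j\ge L$. Over the rise and the first $j$ laps, the squared mean holding times add up to at most $nL+3nj\le4nj$. We apply the exponential maximal inequality with parameter $\lambda=1/(16L^{3/2})$, obtaining
$$
\mathbb P\Big[\max_{i\le n+3nj}|S_i-\mathbb E S_i|\ge\frac{j\Delta}{2L}\Big]
\le2\exp\Big(-\frac{\lambda j\Delta}{2L}+4nj\lambda^2\Big)
=2e^{-nj/(64L^3)}\le2n^{-4j/L}. \tag{3}
$$

Let $G$ be the complement of this event for $j=L$, so that $\mathbb P[G^c]\le2n^{-4}$. From the end of the rise to the start of the $L$th descent we have $\mathbb E S_i\ge\Delta/2$. At the end of that descent we have $\mathbb E S_i=-\Delta/2$. Hence, on $G$, the first return happens during the $L$th descent.

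As all rates are $\pm1$, it follows that $\tau=2U$ on $G$, where $U$ is the time spent at rate $+1$ during the rise and the first $L$ laps. We have
$$
\mathbb E[U]\ge nL,\qquad \operatorname{Var}(U)\le2nL,\qquad \|U\|_4\le CnL .
$$

It remains to control $\tau$ outside $G$. Let $J$ be the lap in which the return happens. For $j\ge L$, the mean level after $j$ laps is $-(j-L+\frac12)\Delta\le-j\Delta/(2L)$. Therefore (3) gives $\mathbb P[J>j]\le2n^{-4j/L}$. The duration of lap $j$ is independent of $\{J\ge j\}$ and has $L^4$ norm at most $Cn$, so
$$
\|\tau\|_4\le Cn\sqrt L+Cn\sum_{j\ge1}\mathbb P[J\ge j]^{1/4}\le CnL .
$$
By Hölder's inequality, $\|\tau-2U\|_2\le CnL\,\mathbb P[G^c]^{1/4}\le CL$. Thus
$$
\mathbb E[\tau]\ge2nL-CL,\qquad \operatorname{Var}(\tau)^{1/2}\le2\sqrt{2nL}+CL .
$$
This proves the first claim. The second follows by taking $n=\lfloor d/4\rfloor$. ∎

*Remark 3.2.* By [1], a phase-type distribution needs at least $c\,d^{3/2}/\sqrt{\log d}$ phases to match even the first two moments of this $\tau$. We have not optimized the constants, and Theorem 3.1 improves on the Erlang value only for very large $d$.

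## 4 Loop erasure and Poisson perturbations

### 4.1 The Poisson representation

Let $Z$ be either the chain $\varphi$, or the CTMC formed by $\varphi$ and some independent Poisson counting processes. Let $\zeta$ be the hitting time of a set of states $A$. In this section we work on the event $\{\zeta<\infty\}$, and we write $X=(\zeta,\ell(\zeta))$.

**Definition 4.1.** Set $\gamma_1=Z(0)$. As long as $\gamma_b\notin A$, let $\gamma_{b+1}$ be the state entered when $Z$ leaves $\gamma_b$ for the last time before $\zeta$. The resulting sequence $\gamma$ is the *skeleton*, and $|\gamma|$ denotes its number of steps. The last-exit times divide $[0,\zeta)$ into $|\gamma|$ intervals, called *blocks*.

The skeleton ends at $Z(\zeta)$, and $|\gamma|$ is at most the number of distinct states visited in $[0,\zeta)$.

**Lemma 4.2.** *On an enlarged probability space, $X$ is the absolutely convergent sum of a collection of points $(t,y)\in(0,\infty)\times\mathbb R$ with the following properties.*

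1. *Given $\gamma$, the points form a Poisson process, with an intensity $\nu$ that depends on $\gamma$.*
2. *No point has $t$ larger than the length of the longest block.*
3. *For every $x>0$,*
$$
\nu\{x<t\le2x\}\le6|\gamma|,\qquad \nu\{x<|y|\le2x\}\le6|\gamma|. \tag{4}
$$

*Proof.* A path has skeleton $\gamma$ exactly when it is a concatenation of pieces of the following form, for $b=1,\dots,|\gamma|$. Holding times in $\gamma_b$ alternate with finitely many excursions that return to $\gamma_b$ and avoid $A\cup\{\gamma_1,\dots,\gamma_{b-1}\}$. The last holding time ends with a jump to $\gamma_{b+1}$. Path probabilities factor over these pieces, so the blocks are independent given $\gamma$.

Fix $b$. Let $q$ be the total jump rate out of $\gamma_b$, and let $r$ be its fluid rate. Let $\Pi(dv)$ be the rate at which such excursions occur with (time, level) increment in $dv$. Its total mass satisfies $|\Pi|<q$, because $\gamma$ has positive probability. Summing a geometric series over the number of excursions, we find that the increment of block $b$ has conditional characteristic function $1/(1+\phi_b(\theta))$, where
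$$
\phi_b(\theta)=\frac1{q-|\Pi|}\Big(-i\,\theta\cdot(1,r)+\int(1-e^{i\theta\cdot v})\,\Pi(dv)\Big).
$$

Let $S_b$ be the compound Poisson process with drift such that $\mathbb E[e^{i\theta\cdot S_b(s)}]=e^{-s\phi_b(\theta)}$. Frullani's integral gives
$$
\log(1+\phi_b(\theta))=\int(1-e^{i\theta\cdot v})\,\nu_b(dv),\qquad
\nu_b=\int_0^\infty\mathbb P[S_b(s)\in\cdot\,]\,e^{-s}\,\frac{ds}s .
$$
Here $\int\min(1,|v|)\,d\nu_b<\infty$, since $\mathbb E\min(1,|S_b(s)|)=O(s)$. So the increment of block $b$ has the law of the sum of a Poisson process with intensity $\nu_b$. Using independent auxiliary randomness, we can make this an almost sure equality [10, Theorem 6.10]. This proves 1 and 2, with $\nu=\sum_b\nu_b$.

For 3, let $w$ be either of the coordinates $t,y$, and restrict $\phi_b$ to the corresponding axis. From the identity
$$
2(1-e^{i\xi w})-(1-e^{2i\xi w})=(1-e^{i\xi w})^2
$$
we get $|2\phi_b(\xi)-\phi_b(2\xi)|\le2\operatorname{Re}\phi_b(\xi)$. Hence $|1+\phi_b(2\xi)|\le4|1+\phi_b(\xi)|$. Taking logarithms and summing over $b$,
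$$
\int(\cos\xi w-\cos2\xi w)\,d\nu\le|\gamma|\log4 .
$$
We average over a Cauchy variable $\xi$ with scale $1/(2x)$, obtaining
$$
\int\big(e^{-|w|/(2x)}-e^{-|w|/x}\big)\,d\nu\le|\gamma|\log4 .
$$
The integrand is non-negative. For $x<|w|\le2x$ it is at least $e^{-1}-e^{-2}>(\log4)/6$. ∎

We denote by $Y_+$ and $Y_-$ the sums of $y^+$ and $y^-$ over the points, so that $\ell(\zeta)=Y_+-Y_-$.

### 4.2 Adding and deleting points

**Definition 4.3.** A random vector $V$ has *cost* at most $K$ if, given any value of $\gamma$, the law of $X+V$ has a density of $L^2$ norm at most $K$ with respect to the law of $X$.

By the Cauchy–Schwarz inequality, such a vector satisfies
$$
\mathbb E[F(X+V,\gamma)]\le K\,\|F(X,\gamma)\|_2\qquad\text{for all measurable }F\ge0. \tag{5}
$$
To bound a cost, it is enough to bound the density of the modified point process, since passing to the sum cannot increase its $L^2$ norm.

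**Lemma 4.4 (Addition).** *Let $\eta>0$ and a set $\mathcal C$ be functions of $\gamma$, with $\eta^2\nu(\mathcal C)\le a$ for a constant $a$. Let $W$ be the sum of a new Poisson process with intensity $\eta\nu|_{\mathcal C}$, independent of everything else given $\gamma$. Then $W$ has cost at most $e^{a/2}$, and for every $\omega>0$*
$$
\mathbb P[W_y<-\omega\eta Y_-\mid\gamma]\le\eta+1/\omega. \tag{6}
$$

*Proof.* The superposition of the two processes has density $(1+\eta)^Ne^{-\eta\nu(\mathcal C)}$, where $N$ is the number of points in $\mathcal C$. The second moment of this density is $e^{\eta^2\nu(\mathcal C)}$.

Given the superposition, each point is a new one with probability at most $\eta$. So the sum $W_-$ of $y^-$ over the new points satisfies
$$
\mathbb E\Big[\frac{W_-}{Y_-+W_-}\,\Big|\,\gamma\Big]\le\eta,
$$
with the convention $0/0=0$. Markov's inequality at the value $\omega\eta/(1+\omega\eta)$ gives (6). ∎

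We shall also use Campbell's formulas [9]: given $\gamma$, the mean of $W_t$ is $\eta\int_{\mathcal C}t\,d\nu$, and its variance is at most the mean times $\sup_{\mathcal C}t$.

The second perturbation lowers the level without increasing the time. At bounded cost, it removes a fraction of order $|\gamma|^{-1/2}$ of $Y_+$.

**Lemma 4.5 (Deletion).** *Let $M,B\ge1$ be integers. There is a vector $V$ of cost at most $3e^{37M/B^2}$ such that $V_t\le0$ and, whenever $|\gamma|\le M$,*
$$
\mathbb P\big[V_y>-Y_+/(4B)\mid\gamma\big]\le Ce^{-cM}. \tag{7}
$$

*Proof.* Set $V=0$ if $|\gamma|>M$. Otherwise, let $g(s)=\inf\{x>0:\nu\{y>x\}\le s\}$. We can list the points with $y>0$ as $(t_j,y_j)$, with $y_j=g(\Gamma_j)$, where $\Gamma_1<\Gamma_2<\cdots$ is a Poisson process of rate $1$. The $t_j$ are drawn independently from their conditional laws given $y_j$, and we set $t_j=0$ if $y_j=0$.

By (4), we have $g(s+7M)\le g(s)/2$. By Chernoff's bound, outside an event of probability $Ce^{-cM}$ we have $\Gamma_M\le2M$, and $\Gamma_j\ge j/2$ for all $j>74M$. Grouping the indices in sets of $14M$, we then get
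$$
\sum_{j>74M}y_j\le14M\sum_{i\ge5}2^{-i}g(2M)\le Mg(2M)\le\sum_{j\le M}y_j .
$$
In this case the first $74M$ points carry at least half of $Y_+$.

Let $J=\lceil74M/B\rceil$, and consider the groups of $B+1$ indices
$$
I_b=\{3+(b-1)(B+1),\dots,2+b(B+1)\},\qquad b=1,\dots,J .
$$
We delete the point with index $1$. From each group we also delete one point, chosen independently and uniformly among its first $B$. Let $-V$ be the sum of the deleted points. Since the $y_j$ are non-increasing,
$$
-V_y\ge\sum_{b=0}^Jy_{1+b(B+1)}\ge\frac1{B+1}\sum_{j\le74M}y_j ,
$$
which proves (7).

Each deletion merges two adjacent spacings of $(\Gamma_j)$. The sum of two standard exponential variables has density $x$ with respect to the law of one. So the new sequence of spacings has density $E_1\prod_{b=1}^J\bar E_b$ with respect to an i.i.d. exponential sequence $(E_j)$. Here the $\bar E_b$ are averages over disjoint sets of $B$ spacings, none of which contains $E_1$. The second moment of this density is
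$$
2(1+1/B)^J\le2e^{1+74M/B^2},
$$
and the bound on the cost follows. ∎

## 5 The lower bound

We rescale time so that $\mathbb E[\tau]=1$, and we use the notation $\sigma$, $D^*$ of Lemma 2.3.

### 5.1 Returns to a phase

We first show that a concentrated queue cannot make many laps. Fix a phase $k$ and $0<u<1$. Let $\rho_0$ be the first time at which the phase is $k$, and let $\rho_{j+1}$ be the first such time in $[\rho_j+u,\infty)$. Set
$$
n_k=\#\{j\ge0:\rho_j\le3/4\}.
$$
All the visits to $k$ during $[0,3/4]$ lie in the $n_k$ intervals $[\rho_j,\rho_j+u)$ with $j<n_k$.

**Proposition 5.1.** *For every integer $B\ge1$,*
$$
\mathbb E\big[n_k\mathbf 1_{\{D^*\le u/4\}}\big]\le4B\Big(1+48\,e^{37d/B^2}\,\frac\sigma u\Big)+\frac{Ce^{-cd}}u .
$$

*Proof.* Write $x_j=\ell(\rho_j)$, and define
$$
F=\max\big\{(1-\rho_j-h(x_j,k))^+:\rho_j\le3/4\big\},
$$
with $F=0$ if the set is empty. We always have $F\le1$, and (2) gives $F\le D^*$ when $D^*<1/4$. Hence $\|F\|_2\le4\|D^*\|_2\le8\sigma$.

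We apply Lemma 4.5 with $Z=\varphi$, $\zeta=\rho_0$ and $M=d$. Let $F'$ be defined as $F$, after translating every pair $(\rho_j,x_j)$ by $V$, with $F'=0$ if $\rho_0=\infty$. The variable $F$ is a function of $X=(\rho_0,x_0)$ and of the phase path after $\rho_0$. Given $\rho_0<\infty$, this path is independent of $(\gamma,X,V)$. So, as in (5),
$$
\mathbb E[F']\le24\,e^{37d/B^2}\sigma .
$$

Suppose now that $D^*\le u/4$, $n_k\ge1$ and $V_y\le-Y_+/(4B)$. Let $i=\lfloor(n_k-1)/(4B)\rfloor$, and assume first that $i\ge1$. The $4B$ differences $x_{bi}-x_{(b+1)i}$, for $0\le b<4B$, add up to at most $x_0\le Y_+$. Hence there is an index $j$ with $j+i<n_k$ and $x_j+V_y\le x_{j+i}$. By the monotonicity of $h$ and (2),
$$
\rho_j+V_t+h(x_j+V_y,k)\le\rho_j+h(x_{j+i},k)\le1+\frac u4-iu .
$$
Thus $F'\ge iu/2$, and this inequality is trivial when $i=0$. It follows that
$$
n_k\le4B(i+1)\le4B(1+2F'/u).
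$$
On the exceptional event in (7) we use $n_k\le2/u$. Taking expectations gives the result. ∎

### 5.2 Two time resolutions

Suppose, for a contradiction, that $\liminf_{d\to\infty}v_d/\sigma_d^2=0$. Then there are a sequence of queues with $d\to\infty$, and numbers $\omega\to\infty$, such that
$$
\omega\le\log d,\qquad \sigma\le\sigma_d/\omega^4 .
$$
We work along this sequence, and we write *w.h.p.* for "with probability tending to $1$". Set
$$
\varepsilon=\sigma_d/\omega^3,\qquad M=\lceil\omega^2\sigma_d^{-2}\rceil,\qquad m=\lceil d^{0.4}\rceil,\qquad u_{\mathrm c}=d^{-0.39},\qquad u_{\mathrm f}=d^{-0.71}.
$$
Note that $\varepsilon=d^{-0.75+o(1)}$, and that $D^*\le\varepsilon/3$ w.h.p.

Let $N$ and $N'$ be Poisson processes with rates $2m$ and $d^{0.72}$, independent of each other and of $\varphi$. Let $T$ be the time at which $N$ reaches $m$. Then $T\in[0.49,0.51]$ w.h.p.

We represent the same vector $X=(T,\ell(T))$ in two ways by Lemma 4.2:

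- the *coarse* representation uses $Z=(\varphi,N)$;
- the *fine* representation uses $Z=(\varphi,N,N')$.

We mark their skeletons, intensities and sums with $\mathrm c$ and $\mathrm f$. By (2) we have $\ell(T)\ge0$ w.h.p., so in both representations
$$
Y_-\le Y_+\quad\text{w.h.p.} \tag{8}
$$
A sequence of random vectors has *bounded cost* if its costs in one of the two representations stay bounded.

**Lemma 5.2.** *If $V$ and $W$ have bounded cost, possibly in different representations, then*
$$
\mathbb P[W_t\ge V_t+\varepsilon\ \text{ and }\ W_y\ge V_y]\to0 .
$$

*Proof.* Let $H(t,x)=t+h(x,\varphi(T))$. By (2), $|H(X)-1|\le\varepsilon/3$ w.h.p. Each skeleton determines $\varphi(T)$, so we can apply (5) to the indicator that this inequality fails. Thus $H(X+V)$ and $H(X+W)$ are both within $\varepsilon/3$ of $1$ w.h.p. On the event in the statement, however, $H(X+W)\ge H(X+V)+\varepsilon$. ∎

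**Lemma 5.3.** *For $a\in\{\mathrm c,\mathrm f\}$, w.h.p.*
$$
|\gamma_a|\le M\qquad\text{and}\qquad0.4\le\int_{\{t\le u_a\}}t\,d\nu_a\le0.6. \tag{9}
$$

*Proof.* We have $|\gamma_{\mathrm c}|\le dm\le M$ for large $d$.

For the fine skeleton, we use Proposition 5.1 with $u=d^{-0.72}$ and $B=\lceil100\sqrt{d/\log d}\,\rceil$. Then $e^{37d/B^2}\le d^{0.004}$ and $\sigma/u\le d^{-0.03+o(1)}$. Summing over the phases gives
$$
\sum_k\mathbb E\big[n_k\mathbf 1_{\{D^*\le u/4\}}\big]\le Cd\sqrt{d/\log d}=C\sigma_d^{-2}.
$$
During an interval $[\rho_j,\rho_j+u)$, the conditional mean number of values taken by $(N,N')$, given $\varphi$, is $1+u(2m+d^{0.72})\le3$. So the number of states visited by $(\varphi,N,N')$ during $[0,3/4]$ has conditional mean at most $3\sum_kn_k$. Since $T\le3/4$ and $D^*\le u/4$ w.h.p., Markov's inequality gives $|\gamma_{\mathrm f}|\le M$ w.h.p.

The counting processes in $Z$ are constant on each block. W.h.p. the gaps of $N$ in $[0,1]$ are shorter than $u_{\mathrm c}$, and those of $N'$ are shorter than $u_{\mathrm f}$. So, by part 2 of Lemma 4.2, the sum $T_a$ of $t$ over the points with $t\le u_a$ equals $T$ w.h.p.

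Given $\gamma_a$, the mean $\mu$ of $T_a$ is the integral in (9), and its variance is at most $u_a\mu$. If $\mu\notin[0.4,0.6]$, Chebyshev's inequality gives
$$
\mathbb P\big[T_a\in[0.49,0.51]\mid\gamma_a\big]\le Cu_a .
$$
Hence $\mu\in[0.4,0.6]$ w.h.p. ∎

### 5.3 Comparison of the perturbations

**Theorem 5.4.** *We have $\liminf_{d\to\infty}v_d/\sigma_d^2>0$.*

*Proof.* We derive a contradiction from the setting of Section 5.2. Whenever a perturbation is defined only for some skeletons, we set it to zero for the others.

*Step 1: in both representations, the points with $t>\varepsilon$ carry a fixed share of the time.* Fix $a\in\{\mathrm c,\mathrm f\}$. Let $\mathcal A$ be the event, determined by $\gamma_a$, that (9) holds and $\int_{\{t\le\varepsilon\}}t\,d\nu_a\ge0.2$.

On $\mathcal A$, summing (4) over dyadic intervals gives $\int_{\{t\le x\}}t\,d\nu_a\le12Mx$. Therefore the set $\mathcal C=\{1/(120M)<t\le\varepsilon\}$ satisfies
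$$
0.1\le\int_{\mathcal C}t\,d\nu_a\le0.6,\qquad \nu_a(\mathcal C)\le72M .
$$
Let $B=\lceil\sqrt M\rceil$ and $\eta=1/(4B\omega)$, so that $\eta\asymp\omega\varepsilon$. Let $W$ be the addition with parameters $\eta,\mathcal C$, and let $V$ be the deletion with parameters $M,B$. Both have bounded cost.

On $\mathcal A$, the conditional mean of $W_t$ is at least $c\omega\varepsilon$, and its conditional variance is at most $\varepsilon$ times the mean. We use Chebyshev's inequality together with (6), (8) and (7). On $\mathcal A$, outside an event of probability $o(1)$, they give
$$
W_t\ge\varepsilon\ge V_t+\varepsilon,\qquad W_y\ge-\frac{Y_-}{4B}\ge-\frac{Y_+}{4B}\ge V_y .
$$
Lemma 5.2 then forces $\mathbb P[\mathcal A]\to0$. Setting $\mathcal C_a=\{\varepsilon<t\le u_a\}$, we conclude that w.h.p.
$$
0.2\le\int_{\mathcal C_a}t\,d\nu_a\le0.6,\qquad\text{and hence}\qquad\frac{0.2}{u_a}\le\nu_a(\mathcal C_a)\le\frac{0.6}\varepsilon. \tag{10}
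$$
The additions below are made on the skeletons that satisfy (10).

*Step 2: a typical point of $\mathcal C_{\mathrm f}$ lowers the level substantially.* Let $y_*$ be a median of $y$ under the normalized restriction of $\nu_{\mathrm f}$ to $\mathcal C_{\mathrm f}$. Let $V$ be the coarse deletion with parameters $dm$ and $B_{\mathrm c}=\lceil\sqrt{dm}\,\rceil\asymp d^{0.7}$. Let $W$ be the fine addition on $\mathcal C_{\mathrm f}$ with $\eta=1/\nu_{\mathrm f}(\mathcal C_{\mathrm f})$. Both have bounded cost.

Given everything else, $W$ consists of exactly one point, with $y\ge y_*$, with probability at least $1/(2e)$. In that case $W_t\ge V_t+\varepsilon$ and $W_y\ge y_*$. So Lemma 5.2 and (7) imply that w.h.p.
$$
y_*<V_y\le-\frac{Y_+^{\mathrm c}}{4B_{\mathrm c}}. \tag{11}
$$

*Step 3: the two representations are incompatible.* Let $\eta=\sqrt\varepsilon=d^{-0.375+o(1)}$. We consider two additions:

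- $W^{\mathrm f}$, with intensity $\eta\nu_{\mathrm f}$ on $\mathcal C_{\mathrm f}\cap\{y\le y_*\}$;
- $W^{\mathrm c}$, with intensity $10\eta\nu_{\mathrm c}$ on $\mathcal C_{\mathrm c}$.

By (10), both have bounded cost. The conditional mean of $W_t^{\mathrm f}$ is at most $0.6\eta$, and that of $W_t^{\mathrm c}$ is at least $2\eta$. Since $u_{\mathrm c}$ and $u_{\mathrm f}$ are $o(\eta)$, Chebyshev's inequality gives w.h.p.
$$
W_t^{\mathrm c}\ge1.5\,\eta\ge W_t^{\mathrm f}+\varepsilon. \tag{12}
$$

The number of points in $W^{\mathrm f}$ is conditionally Poisson, with mean at least $\eta/(10u_{\mathrm f})\to\infty$. So it is at least $\eta/(20u_{\mathrm f})$ w.h.p., and (11) yields
$$
W_y^{\mathrm f}\le-\frac{\eta\,Y_+^{\mathrm c}}{80\,u_{\mathrm f}B_{\mathrm c}}\le-c\,d^{0.01}\,\eta\,Y_+^{\mathrm c}.
$$
On the other hand, (6) and (8) give $W_y^{\mathrm c}\ge-10\,\omega\eta\,Y_+^{\mathrm c}$ w.h.p. As $\omega\le\log d$, we obtain $W_y^{\mathrm c}\ge W_y^{\mathrm f}$ w.h.p. Together with (12), this contradicts Lemma 5.2. ∎

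This completes the proof of Theorem 2.2.

## 6 Conclusions

We determined, up to constant factors, the least SCV of a square-integrable first-return time of a fluid queue with $d$ phases. The order $\sqrt{\log d}/d^{3/2}$ lies strictly between the value $1/d$ for phase-type distributions and the order $1/d^2$ attained by matrix-exponential distributions. Rates $\pm1$ are enough to reach it, while a single negative rate gives no gain over the Erlang distribution.

We do not know whether $v_d/\sigma_d^2$ converges, nor the smallest $d$ for which $v_d<1/(d-1)$. Our lower bound concerns the unconditioned time $\tau$. It remains open whether it also holds after conditioning on the phase at the return, or on $\{\tau<\infty\}$ in a queue that may never return.
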